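# Motif Counts Are Worth Two Rounds: Structural Encodings and the Fractional Domination Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif structural encoding (MoSE) labels each vertex of a graph with weighted homomorphism counts. Bao et al. (2025) compared it with random-walk structural encoding (RWSE) by predicting the fractional domination number from the labels alone. We ask how well the labels determine this number, and we find the exact worst-case exponents. On graphs of maximum degree $\Delta$, the number of vertices already determines it up to a factor $\Delta+1$. We show that unweighted MoSE with any finite pattern family, and RWSE of any fixed length, still leave a factor $\Delta^{1-o(1)}$. With inverse-degree weights, two patterns reduce the factor to $\Delta^{2/3+\varepsilon}$, and the exponent $2/3$ is optimal for degree-based weights. More generally, we determine the optimal exponent for weights computed by $r$ rounds of message passing. It equals the exponent of $r+2$ rounds without motif counts.

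## 1 Introduction

A Transformer without message passing sees a graph only through the multiset of its vertex encodings. Two choices of encoding are RWSE, which lists return probabilities of a random walk (Dwivedi et al., 2022), and MoSE, which lists rooted homomorphism counts (Bao et al., 2025). MoSE has two parameters: a family of patterns and a vertex weighting. RWSE is the special case of cycles with the weighting $1/d(v)$.

**Motivation.** To test the encodings on a global property, Bao et al. (2025, Section 5.4) train an MLP and a Transformer to predict the fractional domination number $\gamma_f$. Neither model receives the edges, and MoSE gives the smallest error. Their expressiveness results concern exact distinguishability, so they do not say how much either encoding reveals about this target. They also leave the role of the weighting open. We show that in the worst case, the weighting decides which accuracy is attainable.

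**How Well Does an Encoding Determine $\gamma_f$?** We measure this by the *gap*: the largest ratio between the fractional domination numbers of two graphs of maximum degree at most $\Delta$ that have the same encoding. The gap is always at most $\Delta+1$. For unweighted MoSE and for RWSE, this trivial bound is essentially attained. Combining the weighting of RWSE with a star pattern improves it polynomially.

**Example 1.1.** Let $v$ have four neighbours, of degrees $2,3,7,42$, and let $v'$ have four neighbours of degree $4$. Since $\frac12+\frac13+\frac17+\frac1{42}=1$, both vertices have two-step return probability $\frac14$. Suppose that the vertex of degree $42$ is adjacent only to vertices of degree $4$, so that it dominates many low-degree vertices at once. Put $s(u)=\sum_{w\sim u}1/d(w)$. The weighted count of the five-leaf star, rooted at a leaf, is $\frac14\sum_u s(u)^4/d(u)$, summed over the four neighbours. It exceeds $72$ at $v$ and is at most $64$ at $v'$. △

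**Contributions.**

- We determine the best gap exponent of MoSE for every depth $r$ of the weighting, and show that it equals the exponent of $r+2$ rounds of 1-WL (Section 4.1). The lower bound holds even for patterns of size $\Delta^{o(1)}$.
- We show that the weighting $1/d(v)$ is optimal among degree-based weightings, with exponent $2/3$ (Section 4.2).
- We show that RWSE has exponent $1$ for every fixed length. This gives a polynomial separation between RWSE and MoSE on the task of Bao et al. (Section 4.2).

## 2 Related Work

**Homomorphism Counts and Encodings.** Weighted homomorphism counts were used as graph embeddings by Nguyen & Maehara (2020). Barceló et al. (2021) and Jin et al. (2024) analyse rooted counts as input features. Bao et al. (2025) prove that MoSE is strictly more expressive than RWSE. Further limits of random-walk encodings are given by Liu et al. (2026) and Bechler-Speicher et al. (2026). We know of no earlier bounds on how well these encodings approximate $\gamma_f$.

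**Fractional Domination and 1-WL.** The stable 1-WL colouring determines $\gamma_f$ (Rubalcaba, 2005; see also Arvind et al., 2019). Hence so do the homomorphism counts from *all* trees (Dvořák, 2010). Our gap is the analogue for encodings of the invariance ratio of Arvind et al. For the integer domination number and stable $k$-WL, that ratio is $\Theta(\log n)$ (arXiv:2612.11574).

**Local Algorithms.** The closest techniques come from distributed computing, whose connection to GNNs was used by Sato et al. (2019). Kuhn & Wattenhofer (2005) approximate fractional domination within $O(k\Delta^{2/k})$ in $O(k^2)$ rounds. The two kinds of threshold in our upper bound follow their algorithm. Kuhn et al. (2016) prove a lower bound of $\Omega(\Delta^{1/(k+1)}/k)$ for $k$ rounds. From them we take the ideas of padding degrees to delay an asymmetry and of passing to lifts of large girth. A bound based on locality alone has an exponent that tends to zero as the patterns grow, whereas ours does not depend on the patterns. For this we use moment matching, a standard tool in other lower bounds (e.g., Raskhodnikova et al., 2009). Roberson (2022) uses a related cancellation against patterns of bounded degree.

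## 3 Preliminaries

**Fractional Domination.** Graphs are finite, nonempty and simple. We write $N[v]$ for the closed neighbourhood of $v$. A weight function $x\ge0$ *dominates* a set $C$ if $\sum_{u\in N[v]}x(u)\ge1$ for all $v\in C$. The least total weight of such a function is the *cost* of $C$, and $\gamma_f(G)$ is the cost of $V(G)$. For a graph with $n$ vertices and maximum degree at most $\Delta$,
$$n/(\Delta+1)\le\gamma_f(G)\le n. \tag{1}$$

**Encodings.** A *pattern* is a rooted graph $F$. Its weighted count at $v$ is
$$\omega\text{-Hom}_{\to v}(F,G)=\sum_f\prod_{y\in V(F)}\omega(f(y)),$$
where $f$ ranges over the homomorphisms that send the root to $v$. For a finite family $\mathcal G$, the encoding $\mathrm{MoSE}_{\mathcal G,\omega}(G)$ is the multiset, over all $v$, of the vectors of these counts. Likewise, $\mathrm{RWSE}_\ell(G)$ is the multiset of the vectors of return probabilities after $1,\dots,\ell$ steps. We write $T_K$ for the star with $K+1$ leaves, rooted at a leaf.

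**Weightings and 1-WL.** All vertices have the same $0$-round colour. The $(r+1)$-round colour of $v$ consists of its $r$-round colour and the multiset of $r$-round colours of its neighbours. Let $\mathrm{WL}_r(G)$ be the multiset of $r$-round colours. An *$r$-round weighting* is a nonnegative function of the $r$-round colour. Thus $r=0$ gives constant weights and $r=1$ gives all functions of the degree.

**The Gap.** For a graph invariant $\xi$, let
$$\operatorname{gap}_\Delta(\xi)=\sup\frac{\gamma_f(H)}{\gamma_f(G)},\qquad e(\xi)=\limsup_{\Delta\to\infty}\frac{\log\operatorname{gap}_\Delta(\xi)}{\log\Delta}.$$
The supremum is over graphs of maximum degree at most $\Delta$ with $\xi(G)=\xi(H)$. The best worst-case multiplicative error of a predictor that sees only $\xi$ is $\sqrt{\operatorname{gap}_\Delta(\xi)}$. All our invariants determine $n$, so (1) gives $e(\xi)\le1$.

## 4 Structural Encodings as Estimators of Fractional Domination

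The proofs are given in Appendix A.

### 4.1 The Gap of MoSE

For $J\ge1$, let $\alpha_J$ be the largest $a$ for which there are numbers $1\ge\tau_1\ge\dots\ge\tau_J\ge a$ with
$$\sum_{i=1}^{j}(a+\tau_j-\tau_i)_+\le1\qquad(j=1,\dots,J), \tag{2}$$
where $x_+=\max(x,0)$. Geometrically, we place $J$ intervals $[\tau_i-a,\tau_i]$ in $[0,1]$ so that the overlaps of each interval with its predecessors sum to at most $1-a$.

**Proposition 4.1.** *The maximum is attained at a rational point. We have $\alpha_1=1$, $\alpha_2=2/3$, $\alpha_3=4/7$, and*
$$\frac1{1+\sqrt{(J-1)/2}}\le\alpha_J\le\sqrt{2/J}.$$

Our lower bound uses one pair of graphs against all small patterns and all weightings of a given depth.

**Theorem 4.2.** *For every $J\ge1$ there is a constant $c$ with the following property. For all $k\ge2$ and $\Delta\ge1$, there are graphs $G,H$ of maximum degree at most $\Delta$ such that:*

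1. *$\gamma_f(H)\ge k^{-c}\Delta^{\alpha_J}\gamma_f(G)$;*
2. *$\mathrm{MoSE}_{\mathcal G,\omega}(G)=\mathrm{MoSE}_{\mathcal G,\omega}(H)$ for every family $\mathcal G$ of patterns with at most $k$ vertices and every $(2J-2)$-round weighting $\omega$;*
3. *$\mathrm{WL}_{2J}(G)=\mathrm{WL}_{2J}(H)$.*

In particular, unweighted MoSE has gap $\Theta(\Delta)$ for every finite pattern family. Three patterns suffice for the matching upper bound.

**Theorem 4.3.** *For $J\ge2$ and $\varepsilon>0$, there are an integer $K$ and a $(2J-3)$-round weighting $\omega$ such that $\mathrm{MoSE}_{\{K_1,K_2,T_K\},\omega}$ has gap $O(\Delta^{\alpha_J+\varepsilon})$. The same bound holds for $\mathrm{WL}_{2J-1}$.*

Taking $J=\lceil r/2\rceil+1$, and using (1) when $r=0$, we obtain the main result.

**Theorem 4.4.** *For every $r\ge0$,*
$$\inf_{\mathcal G,\omega}e(\mathrm{MoSE}_{\mathcal G,\omega})\;=\;\alpha_{\lceil r/2\rceil+1}\;=\;e(\mathrm{WL}_{r+2}),$$
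*where the infimum is over finite pattern families and $r$-round weightings. This value is $(2+o(1))/\sqrt r$.*

So however large their radius or treewidth, finitely many patterns improve the exponent only as much as two more rounds of message passing.

### 4.2 Comparing the Gap of MoSE to RWSE

The weighting in Theorem 4.3 takes algebraically independent values. For $r=1$, the inverse degree is enough, and the estimator uses only the orders of magnitude of two counts. We give isolated vertices weight $0$.

**Proposition 4.5.** *For $\omega(v)=1/d(v)$, we have $e(\mathrm{MoSE}_{\{K_1,T_K\},\omega})\le\frac23+O(1/K)$.*

RWSE has the same weighting but does not share this guarantee. Its entries are bounded, and the identity in Example 1.1 extends to any fixed number of steps: a tree of polylogarithmic size can imitate a neighbour of degree almost $\Delta$.

**Theorem 4.6.** *For every $\ell$ there is a constant $c$ such that $\operatorname{gap}_\Delta(\mathrm{RWSE}_\ell)\ge\Delta/(\log\Delta)^c$ for all large $\Delta$.*

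| Encoding | Optimal exponent |
|---|---|
| Unweighted MoSE | $1$ |
| RWSE of any fixed length | $1$ |
| MoSE with weights $1/d(v)$ | $2/3$ |
| MoSE with 1- or 2-round weights | $2/3$ |
| MoSE with 3- or 4-round weights | $4/7$ |

## 5 Discussion and Future Work

For fractional domination, the best exponent of MoSE is fixed by the depth of the weighting, and stars suffice to approach it. These are worst-case results. Our hard graphs are large and have high girth, so they do not conflict with the accuracy that Bao et al. observe on small random graphs.

Three questions remain open. We do not know the exact exponents in terms of the number of vertices, the gap of RWSE when all walk lengths are given at once, or the gap when message-passing layers are applied after MoSE.

## A Technical Details

*Proof of Proposition 4.1.* Each constraint (2) is equivalent to finitely many rational linear inequalities, so there is a rational optimum. Clearly $\alpha_1=1$.

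For $J=2$, we have $2a+\tau_2-\tau_1\le1$, hence $3a\le2$. Equality is attained at $\tau=(1,\frac23)$. For $J=3$, adding the constraints for $j=2,3$ gives $5a+2\tau_3-2\tau_1\le2$, hence $7a\le4$. Equality is attained at $\tau=(1,\frac67,\frac47)$.

For $J\ge2$, space the $\tau_i$ evenly with step $\eta=(1-a)/(J-1)$. The sums in (2) are then at most $a+a^2/(2\eta)$, which equals $1$ at the stated lower bound.

For the upper bound, let $\phi$ be the sum of the indicator functions of the $J$ intervals. Then $(Ja)^2\le\int_0^1\phi^2\le2J$, by Cauchy–Schwarz and (2). ∎

### A.1 Templates and Lifts

Fix an integer $g\ge2$. A *template* is a finite loopless multigraph whose nodes are marked *full* or *thin*. Its *expansion* replaces each full node by a fibre of $g$ vertices and each thin node by a fibre of one vertex. An edge between full nodes becomes a perfect matching. Any other edge becomes a complete bipartite graph. So if nodes $x,y$ are joined by $m$ edges, each vertex over $x$ has $m$ edges to the fibre of $y$, except that it has $gm$ when $x$ is thin and $y$ is full.

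Short cycles are removed by a standard lift. Given a loopless multigraph and $k\ge2$, orient its edges. Choose a finite group $\Gamma$ with one element $s_e$ per edge, such that no nonempty reduced word of length at most $k$ in these elements is trivial. Such a group exists because free groups are residually finite. Join $(x,z)$ to $(y,zs_e)$ for each edge $e=(x,y)$ and each $z\in\Gamma$.

The result is a simple graph of girth greater than $k$, in which the edge counts above become numbers of neighbours. We always lift the two members of a pair with the same group.

### A.2 Theorem 4.2

We first build a core that hides a cheap dominating set from motif counts. We then add layers that hide the core from the weighting for $2J-2$ rounds. In this subsection, $\lesssim$ hides a factor $k^{O(1)}$ whose exponent depends only on $J$.

**Parameters.** Let $a=\alpha_J$ and $\tau_1,\dots,\tau_J$ be a rational optimum, with common denominator $p$, and put $\tau_0=1$. For an integer $Q\ge2$, let $X=Q^p$. For $0\le i\le j\le J$, set
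$$g=X^a,\quad W_i=X^{\tau_i-a},\quad\sigma_{ij}=(a+\tau_j-\tau_i)_+,\quad F_{ij}=\prod_{l=i}^{j-1}X^{\sigma_{lj}}.$$
All these powers of $X$ are positive integers. The definitions and (2) give
$$W_iX^{\sigma_{ij}}=\max(W_i,X^{\tau_j}),\qquad F_{0j}\le gF_{1j}\le X\quad(j\ge1). \tag{3}$$

We also need $1\le M=O(k^3)$ and $\beta_0,\dots,\beta_M\in\{-1,0,1\}$ with $\beta_0=1$ and
$$\sum_{\lambda=0}^M\beta_\lambda\,\pi(\lambda)=0\quad\text{for every polynomial $\pi$ of degree less than }k. \tag{4}$$
These come from the classical pigeonhole argument for the Prouhet–Tarry–Escott problem. The $2^m$ subsets of $\{0,\dots,m-1\}$ have at most $(m^k+1)^k$ different vectors of power sums of orders $0,\dots,k-1$. So two subsets collide for some $m=O(k^3)$. Subtract their indicator vectors, shift the first nonzero entry to position $0$, and change sign if necessary.

**The Core.** The template has *clients*, all full, and *servers*. Until the last step, every edge joins a client to a server. The *size* of a server is its number of edges to clients, multiplied by $g$ if the server is thin.

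We build levels $i=J-1,\dots,0$. Level $i$ has a set of clients $C_i$ and disjoint families of servers $S_j^i$ for $i\le j\le J$.

Let $q=X^{\sigma_{J-1,J}}$, so that $qW_{J-1}\ge g$ by (3). The *core* $C_{J-1}$ has two clients $y_1,y_2$ of type $0$, and $W_{J-1}$ clients of each type $\lambda=1,\dots,M$. There are two families:

- $S_J^{J-1}$ consists of two full servers $z_1,z_2$. Each has $1+\lambda q$ edges to every client of type $\lambda$.
- $S_{J-1}^{J-1}$ consists of one thin server, called a *hub*. It has $\lambda$ edges to every client of type $\lambda$.

**The Padding Step.** We maintain the following at level $i$:

- (a) $|C_i|\lesssim W_i$.
- (b) The servers in $S_j^i$ have a common size $t$ with $g\le t\lesssim W_iX^{\sigma_{ij}}$. If $j<J$, then $g$ divides $t$.
- (c) Every client has $\lesssim F_{ij}$ edges to $S_j^i$.

These hold for the core. To pass from level $i\ge1$ to level $i-1$, do the following for each $j=i,\dots,J$.

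1. *Decoys.* If $i<J-1$, let $f$ be the largest number of edges from a client of $C_i$ to $S_j^i$. Add $f$ full servers. Join the $b$-th by one edge to each client of $C_i$ that has fewer than $b$ edges to $S_j^i$.

   If $i=J-1$, instead add $f$ full servers, each with $M-\lambda$ edges to every client of type $\lambda$. Here $f=2q$ for $j=J$, and $f=1$ for $j=J-1$.

   If $j=i$, also add $g-1$ thin servers without edges. All these new servers are *decoys*, and together with $S_j^i$ they form $S_j^{i-1}$.

2. *Pool.* Let $u$ be the least nonnegative multiple of $g$ with $t+u\ge M|C_i|$. Add a *pool* of $u$ clients, each joined by one edge to every full server of $S_j^i$.

   If $j<J$, then $S_j^{i-1}$ has exactly $g$ thin servers. In this case, split the pool into $g$ equal groups, one per thin server, and join each client to the server of its group. Every server of $S_j^i$ now has size $t+u$.

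3. *Fillers.* Add $W_{i-1}$ more clients. Add edges from the decoys to these clients so that every decoy has size $t+u$, spreading the edges as evenly as possible over the clients. This is possible because each full decoy has size at most $M|C_i|$, and each thin decoy needs exactly $t/g$ edges.

Complete the step by adding a thin hub with one edge to every new client. This hub alone forms $S_{i-1}^{i-1}$. Let $C_{i-1}$ be the set of all clients so far. By the choice of decoys,
$$\text{all clients of $C_i$ have the same number of edges to }S_j^{i-1}\qquad(j\ge i-1). \tag{5}$$

We check the invariants. Since $t\ge g$, we have $u\le M|C_i|$. This gives (a), and with (3) it gives (b). Since $f\lesssim F_{ij}$ at each step, $S_j^{i-1}$ has $\lesssim F_{ij}$ full servers. So old clients and pool clients have $\lesssim F_{ij}$ edges to it. The fillers receive at most $(f+1)(t+u)$ edges in total, hence $\lesssim F_{ij}X^{\sigma_{i-1,j}}=F_{i-1,j}$ each. This gives (c).

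After level $0$, add a thin *apex* with one edge to every server. By (3), the expansion has maximum degree $\lesssim X$. Indeed, servers have size $\lesssim W_0g=X$, clients have degree $\lesssim\max_jF_{0j}$, and the apex has degree $\lesssim g\max_{j\ge1}F_{1j}$.

**The Two Graphs.** In the expansion, each vertex over $z\in\{z_1,z_2\}$ has one edge to the fibre of $y_1$ and one to that of $y_2$. It also has $\mu_\lambda=W_{J-1}(1+\lambda q)\ge g$ edges to core vertices of each type $\lambda\ge1$. Fix a vertex $z^*$ over each $z$.

To *concentrate $y$ at $z$*, move endpoints of edges within the fibre of $z$ as follows. The vertex $z^*$ receives all $g$ edges from the fibre of $y$. For each $\lambda\ge1$, it receives $\mu_\lambda+(g-1)\beta_\lambda$ edges from type $\lambda$, and every other vertex over $z$ receives $\mu_\lambda-\beta_\lambda$. These numbers are nonnegative and have the correct totals. The operation has the following property:
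$$\text{the vector of type counts at each vertex over $z$ changes by a multiple of }(\beta_0,\dots,\beta_M). \tag{6}$$
By (4), no degree changes.

To obtain $G$, concentrate $y_1$ at $z_1$ and $y_2$ at $z_2$. To obtain $H$, concentrate $y_1$ at both $z_1$ and $z_2$. Then lift both to girth greater than $k$.

In $G$, the lifts of the apex, the $J$ hubs, $z_1^*$ and $z_2^*$ form a dominating set. So $\gamma_f(G)\le(J+3)|\Gamma|$. In $H$, every closed neighbourhood contains at most $M$ of the $g|\Gamma|$ vertices over $y_2$. So $\gamma_f(H)\ge g|\Gamma|/M$.

Taking $Q$ as large as the degree bound allows proves part 1. If no $Q\ge2$ is allowed, then $\Delta\lesssim1$, and the theorem holds with $G=H$.

**Lemma A.1.** *On the disjoint union of $G$ and $H$, the $(2J-2)$-round colour is constant over each template node, and constant over the whole core.*

*Proof.* For $0\le s\le2J-2$, partition the template nodes into the following parts:

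- the set $C_{\lceil s/2\rceil}$;
- each family $S_j^{\lfloor s/2\rfloor}$;
- each pool outside $C_{\lceil s/2\rceil}$ that was created for a family $j$ with $s\le2j$;
- singletons for all other nodes.

Call this partition $\Pi_s$. It refines $\Pi_{s-1}$. We show that all vertices over one part of $\Pi_s$ have the same number of neighbours over each part of $\Pi_{s-1}$. By induction, the $s$-round colour is then constant over each part of $\Pi_s$, which proves the lemma.

The core always lies in a single part, so concentration does not affect these numbers. We may therefore argue in the template. Singletons need no argument, which leaves three cases.

*The part $C_i$, with $i=\lceil s/2\rceil$.* The server parts of $\Pi_{s-1}$ are the families $S_j^{i-1}$ and single servers created later. The families are handled by (5). An edge from a client of $C_i$ to a later server depends only on that client's number of edges to some $S_j^l$ with $l\le i-1$. By (5), this number is constant on $C_{l+1}\supseteq C_i$.

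*The part $S_j^i$, with $i=\lfloor s/2\rfloor$.* Here $C_i$ is a part of $\Pi_{s-1}$, and (b) gives equal numbers of neighbours over it. Each vertex also has one neighbour over the apex, and $u$ neighbours over each later pool of family $j$, where $u$ is the size of that pool. It has no other neighbours. These pools are parts of $\Pi_{s-1}$ because $s-1\le2i\le2j$.

*A pool of family $j$, with $s\le2j$.* Its clients have identical edges, except that for $j<J$ each has one edge to one of the $g$ thin servers of the family. These servers all lie in $S_j^{j-1}$. That set is contained in one part of $\Pi_{s-1}$, since $\lfloor(s-1)/2\rfloor\le j-1$. ∎

By a *class* we mean either all vertices over one non-core node, or all core vertices of one type. Each class has the same size in $G$ and $H$. By Lemma A.1, the $(2J-1)$-round colour depends only on the class. Corresponding vertices of $G$ and $H$ have the same number of neighbours in every class, so their $2J$-round colours agree. This proves part 3.

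Part 2 follows from Lemma A.1 and the next lemma, in which each pattern vertex may have its own weighting.

**Lemma A.2.** *Suppose all weightings are constant over each template node and over the core, with the same values in $G$ and $H$. Then the weighted count at $v$ of a pattern with at most $k$ vertices depends only on the class of $v$, and is the same in $G$ and $H$.*

*Proof.* First let the pattern be a tree. We use induction, with the additional claim that on the core the count is a polynomial in the type, of degree at most the degree of the root. The count at $v$ is the root weight times a product with one factor per child of the root. Each factor is the sum of the counts of a subtree over the neighbours of $v$.

If $v$ is in the core, it has no core neighbours. Its number of neighbours in each other class is an affine function of its type: $1+\lambda q$, $\lambda$, $M-\lambda$, or a constant. So each factor is affine in $\lambda$.

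If $v$ lies over $z_1$ or $z_2$, its core neighbours contribute the sum of a polynomial of degree less than $k$ over their types. By (4) and (6), concentration does not change this sum. For every other $v$, the number of neighbours in each class is determined by the class of $v$. This completes the induction.

Now let the pattern be connected. Since the girth exceeds $k$, the image of every homomorphism is a tree. Group the homomorphisms by the partition they induce on the pattern. This writes the count as a sum of *injective* counts of quotient trees, where a merged vertex carries the product of its weightings. Applied to a tree, the same identity writes its injective count as its homomorphism count minus injective counts of smaller trees. So the lemma holds for injective tree counts by induction, and hence for all connected patterns.

Finally, a component not containing the root contributes the sum of its rooted counts over all vertices. This sum is the same in $G$ and $H$. ∎

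### A.3 Theorem 4.3 and Proposition 4.5

Put $D=\Delta+1$ and $\theta=D^{1/K}$. We may assume that $\theta\ge2$. Write $\langle x\rangle=\lfloor\log_\theta x\rfloor$, with $\langle0\rangle=-\infty$, and $d_C(u)=|N[u]\cap C|$. Multiplicative constants may depend on $J$ and $K$.

*Proof of Theorem 4.3.* **Coarse Labels.** Let $\chi_1(v)=\langle|N[v]|\rangle$. For $i\ge2$, let $C$ be the set of vertices in the graph of $v$ that share the label $\chi_{i-1}(v)$. The label $\chi_i(v)$ consists of $\chi_{i-1}(v)$ and the numbers
$$\big\langle\,|\{u\in N[v]:d_C(u)\ge\theta^b\}|\,\big\rangle\qquad(b=0,\dots,K).$$
Also put $m_i(v)=\max_{u\in N[v]}d_C(u)\in[1,D]$. The label $\chi_i$ takes $O(1)$ values and is a function of the $(2i-1)$-round colour. It determines $m_i$ up to a factor $\theta$.

We need a label $\chi^*$ with $O(1)$ values that determines $\chi_{J-1}$, and determines $m_J$ up to a factor $\theta^5$. For $\mathrm{WL}_{2J-1}$, take $\chi^*=\chi_J$.

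For MoSE, assign algebraically independent positive weights to the countably many $(2J-3)$-round colours. Each weighted count is then the value of a unique integer polynomial in these weights. It therefore determines the count under every other $(2J-3)$-round weighting. The pattern $K_1$ gives $\chi_{J-1}(v)$. If $C$ is the corresponding set, $K_2$ gives $d_C(v)$. With $\omega'=1$ on $C$ and $\omega'=1/D$ elsewhere, $T_K$ gives
$$B=\sum_{u\sim v}\omega'(u)\Big(\sum_{w\sim u}\omega'(w)\Big)^K.$$
Since $v\in C$, each inner sum is within a factor $2$ of $d_C(u)$. So $\hat m=\max(B^{1/K},d_C(v))$ is within a factor $2\theta\le\theta^2$ of $m_J(v)$. Take $\chi^*=(\chi_{J-1},\langle\hat m\rangle)$.

**Comparing the Graphs.** Suppose that $G$ and $H$ have the same multiset of labels $\chi^*$, and let $\gamma=\gamma_f(G)$. Cost is subadditive, so some $\chi^*$-class $C_J$ of $H$ has cost $h=\Omega(\gamma_f(H))$. We may assume that $h>\gamma$. For $i<J$, let $C_i$ be the $\chi_i$-class containing $C_J$. Put
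$$a=\log_D(h/\gamma),\qquad\tau_i=\log_D(|C_i|/\gamma).$$
Since $h\le|C_J|$ and $n\le D\gamma$, we have $a\le\tau_J\le\dots\le\tau_1\le1$.

Fix $j\ge2$. The class of $G$ with the same label as $C_j$ has $|C_j|$ vertices and cost at most $\gamma$. Hence some closed neighbourhood in $G$ contains at least $|C_j|/\gamma$ of them, and one of them has $m_j\ge|C_j|/\gamma$. It follows that $m_j\ge\theta^{-5}|C_j|/\gamma$ on all of $C_j$.

Let $t$ be the largest of $\theta^0,\dots,\theta^K$ that is at most $\min_{C_j}m_j$. Then $t\ge\theta^{-6}|C_j|/\gamma$. Define nested subsets of $V(H)$ by
$$U_0=V(H),\qquad U_i=\{u:d_{C_i}(u)\ge t\}\quad(1\le i<j).$$
The set $U_{j-1}$ dominates $C_j\supseteq C_J$, so $|U_{j-1}|\ge h$.

For $1\le i<j$, the numbers $|N[v]\cap U_{i-1}|$ with $v\in C_i$ sum to at least $t|U_i|$. They agree up to a factor $\theta$, by the definition of $\chi_i$. So each is at least $t|U_i|/(\theta|C_i|)$. Placing the reciprocal of this number on every vertex of $U_{i-1}$ dominates $C_i\supseteq C_J$, and thus has total weight at least $h$. Therefore
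$$\frac{|U_{i-1}|}{|U_i|}\ge\max\Big(1,\frac{ht}{\theta|C_i|}\Big)\ge\theta^{-7}D^{(a+\tau_j-\tau_i)_+}.$$
Multiplying over $i<j$, and using $|U_0|\le D\gamma$ and $|U_{j-1}|\ge h$, gives
$$\sum_{i=1}^j(a+\tau_j-\tau_i)_+\le1+7J/K.$$
This also holds for $j=1$. Dividing $a$ and all $\tau_i$ by $1+7J/K$ gives a feasible point of (2). Hence $a\le\alpha_J+7J/K$, and we choose $K\ge7J/\varepsilon$. ∎

*Proof of Proposition 4.5.* Let $G$ and $H$ have the same encoding. They have equally many isolated vertices, which we discard. Let $s(u)=\sum_{w\sim u}1/d(w)$, so that $\sum_us(u)=n$. Let $\rho(v)=\max_{u\sim v}s(u)$, which lies in $[1/d(v),\Delta]$.

The encoding gives $d(v)$ and $B(v)=\sum_{u\sim v}s(u)^K/d(u)$, and $B(v)^{1/K}$ is within a factor $\theta$ of $\rho(v)$. Group the vertices by $\langle d(v)\rangle$ and $\langle B(v)^{1/K}\rangle$. There are $O(1)$ groups, each of the same size in $G$ and $H$.

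Consider a group of $m$ vertices with $d(v)\approx\delta$ and $\rho(v)\approx\rho$. Here $\approx$ and $\lesssim$ hide an absolute power of $\theta$. In $G$, a vertex $u$ with a neighbour in the group has $s(u)\lesssim\rho$, and hence has $\lesssim\delta\rho$ neighbours in the group. Since $\delta\rho\gtrsim1$, it follows that $m\lesssim\delta\rho\,\gamma_f(G)$.

In $H$, the group can be dominated in three ways: by itself, by uniform weight $\approx1/\delta$, or by the $\lesssim n/\rho$ vertices with $s(u)\gtrsim\rho$. By (1), its cost is therefore
$$\lesssim\min(\delta\rho,\;D/\delta,\;D/\rho)\,\gamma_f(G)\le D^{2/3}\gamma_f(G),$$
because the three terms have product $D^2$. Summing over the groups completes the proof. ∎

### A.4 Theorem 4.6

**Return Probabilities on Trees.** If the girth exceeds $\ell$, then $\mathrm{RWSE}_\ell$ can be computed in the universal cover, where odd returns vanish. For adjacent $u,w$ in this tree, define
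$$h_{u\to w}(x)=\sum x^m\prod_{i=0}^{2m}\frac1{d(u_i)},$$
summing over all walks $u=u_0,\dots,u_{2m}=u$ that avoid $w$. Its coefficients lie in $[0,1]$. Splitting walks at their returns gives the standard identities
$$h_{u\to w}=\frac1{d(u)-x\sum_{y\sim u,\,y\ne w}h_{y\to u}},\qquad\sum_mp_{2m}(v)x^m=\frac{d(v)}{d(v)-x\sum_{u\sim v}h_{u\to v}}, \tag{7}$$
where $p_{2m}(v)$ is the return probability. The first system has a unique solution modulo every power of $x$.

**Lemma A.3.** *Let $R\ge8$ be an integer. Let $\delta$ be a rational number with $|\delta|\le R$, such that every prime power dividing its denominator is at most $R$. Then $\delta=\sum_{j=1}^{3R^2}(1/d_j-1/d_j')$ for some integers $d_j,d_j'\in[2,2R]$.*

*Proof.* By partial fractions, $\delta=z+\sum_qc_q/q$, where the $q\le R$ are distinct prime powers, $0\le c_q<q$, and $z$ is an integer with $|z|\le2R$. Use $1/q=2(1/q-1/(2q))$ and $\pm1=\pm4(1/2-1/4)$. This takes at most $2R^2+8R\le3R^2$ pairs. Fill the remaining positions with $d_j=d_j'=2$. ∎

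*Proof of Theorem 4.6.* Fix $L\ge1$ with $2L\ge\ell$. Let $P$ be maximal with $g=\operatorname{lcm}(1,\dots,P)\le\Delta$. Then $g\ge\Delta/(P+1)$, and Chebyshev's estimate $\log g=\Theta(P)$ gives $P=\Theta(\log\Delta)$.

Put $R_0=P$ and $R_i=R_{i-1}^{4L}$. Let $b$ be the least number of the form $\operatorname{lcm}(1,\dots,P')$ that exceeds $\sum_{i=1}^L3R_i^2$. For large $\Delta$, we have $P'\le P$ and $b=P^{O(1)}$. Here and below, constants depend on $L$.

**Two Gadgets.** An *arm of length $i$* is a path of $i$ full nodes hanging from a full root. Its last node, the *tip*, may have further full nodes as children. Every full node of the arm, including these children, has its own thin pendant node. In the expansion, the path vertices before the tip have degree $3$, the children have degree $2$, and the thin vertices have degree $g$. The tip can be given any degree at least $2$. Initially all tips have degree $2$.

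Gadget $A$ consists of $b-1$ arms and one thin node adjacent to the root. Gadget $B$ consists of $b$ arms. Each gadget contains $3R_i^2$ *adjustable* arms of length $i$, for $i=1,\dots,L$. All other arms have length $1$ and are never changed.

Let $AB$ be the template with both gadgets attached to one root $v$. In its lifts, the series $h$ depend only on the directed edge of the template. Consider
$$\delta(x)=\sum_{u\sim v,\;u\in A}h_{u\to v}-\sum_{u\sim v,\;u\in B}h_{u\to v}.$$

**Tuning.** For $i=1,\dots,L$ in turn, we make the coefficient $\delta_i$ of $x^{i-1}$ vanish.

Before step $i$, the unmodified arms cancel in pairs by symmetry, apart from one branch on each side. Hence $|\delta_i|\le1+\sum_{1\le j<i}3R_j^2$, and $9^{i-1}|\delta_i|\le R_i$ for large $P$.

Every current degree is $g$, $2b$, or at most $2R_{i-1}$. So every prime power dividing a degree is at most $2R_{i-1}$. Each walk contributing to $\delta_i$ has fewer than $2L$ positions. Thus every prime power dividing the denominator of $\delta_i$ is at most $(2R_{i-1})^{2L}\le R_i$.

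Apply Lemma A.3 to $-9^{i-1}\delta_i$ with $R=R_i$. Give the adjustable tips at depth $i$ the degrees $d_j$ in $A$ and $d_j'$ in $B$. A closed walk of length at most $2(i-1)$ from a neighbour of $v$ can visit such a tip only by going straight down its arm and back. That walk has length exactly $2(i-1)$ and weight $9^{-(i-1)}/d$, where $d$ is the degree of the tip. So the earlier coefficients are unchanged, and $\delta_i$ becomes $0$.

After step $L$, we have $\delta(x)\equiv0\pmod{x^L}$. The gadgets have $P^{O(1)}$ nodes, and for large $\Delta$ the maximum degree is $g\le\Delta$.

**The Two Graphs.** Let $G$ come from two disjoint copies of $AB$, and let $H$ come from the disjoint union of $AA$ and $BB$. Expand both, and lift them to girth greater than $2L$.

Assign to each directed edge of $AA$ and $BB$ the series of the corresponding edge of $AB$. All roots have degree $2b$, and $\delta(x)\equiv0$, so this assignment solves the first system in (7) modulo $x^L$. By uniqueness, it agrees with the true solution modulo $x^L$. The second identity in (7) then shows that corresponding vertices have the same return probabilities up to time $2L$. Both templates contain two roots and two copies of each gadget. Hence $\mathrm{RWSE}_\ell(G)=\mathrm{RWSE}_\ell(H)$.

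The vertices over thin nodes dominate $G$, so $\gamma_f(G)\le P^{O(1)}|\Gamma|$. In $H$, the $g|\Gamma|$ vertices over the root of $BB$ have pairwise disjoint closed neighbourhoods, so $\gamma_f(H)\ge g|\Gamma|$. The ratio is at least $g/P^{O(1)}\ge\Delta/(\log\Delta)^{O(1)}$. ∎
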